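# Robust Analysis of MAP Inference without Selectivity: An Approximation Scheme for Tree-Shaped Sum-Product Networks with Categorical Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

A Maximum-A-Posteriori (MAP) inference in a Sum-Product Network (SPN) is robust if it survives every allowed perturbation of the weights. Known efficient tests require a selective network or few candidate answers. We remove both requirements, at the price of an arbitrarily small tolerance. Consider a tree-shaped credal SPN of encoding length $L$, with categorical leaves, at most $q$ values per query variable, and arbitrary finitely generated local credal sets. In deterministic time $L^{O((\log q)/\delta)}$, we either certify that an instantiation is robust, or show that it is not robust after an additional $\delta$-contamination of the leaves. For bounded $q$, the largest $\varepsilon$-contamination that an inference withstands therefore has an additive polynomial-time approximation scheme, although the MAP value of these networks is NP-hard to approximate. Under the Gap Exponential Time Hypothesis, the exponent $1/\delta$ is optimal for binary variables. Unless P = NP, no such scheme exists if either the tree shape or the categorical leaves are dropped.

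**Keywords:** Sensitivity analysis, sum-product networks, credal sets, MAP inference, approximation schemes.

## 1. Introduction

Sum-Product Networks (SPNs) describe probability distributions by nested mixtures and factorizations [17]. They give marginal probabilities in linear time, but structured prediction calls for a most probable completion of the evidence, or Maximum-A-Posteriori (MAP) instantiation. For every $c<1$, the MAP value of a network of size $s$ is NP-hard to approximate within $2^{s^c}$, even in shallow tree-shaped networks [5]. The usual remedy is to require *selectivity*: the components of each mixture must have disjoint supports [16]. Networks learned by clustering, as in LearnSPN [8], generally lack this property.

Since weights are estimated from data, one also wants to know whether a prediction depends on their exact values. Chan and Darwiche [4] studied changes to one parameter of a Bayesian network. De Bock et al. [6] allowed all parameters of a graphical model to vary, at a cost comparable to that of exact MAP inference. Mauá et al. [14] introduced credal SPNs and analyzed classification with few classes. Villanueva Llerena and Mauá [20] handled exponentially many competing instantiations, with a linear-time test for tree-shaped selective networks. They also noted that the problem is NP-hard without selectivity. Mattei et al. [13] treated credal sentential decision diagrams, which are again selective. Their test is exact on singly connected circuits and conservative otherwise. Recent guarantees for non-selective circuits [18] concern MAP inference in one fixed model.

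In this work we show that the hardness of the problem disappears, for a large class of non-selective networks, once a small tolerance in the size of the perturbation is allowed. The *robustness radius* of an instantiation is the largest level of $\varepsilon$-contamination under which it remains the unique MAP instantiation. Write $L$ for the input length and $q$ for the largest domain size of a query variable. For tree-shaped networks with categorical leaves, we prove the following.

- For arbitrary finitely generated local credal sets, robustness can be decided up to a $\delta$-contamination of the leaves in deterministic time $L^{O((\log q)/\delta)}$ (Theorem 3). The height, the fan-in and the number of query variables are unrestricted, and variables may be marginalized.
- The robustness radius can be computed within $\pm\delta$ in the same time (Corollary 4).
- Under the Gap Exponential Time Hypothesis, this takes time $L^{\Omega(1/\delta)}$ already for binary variables (Theorem 6).

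Both structural assumptions are needed. If either is dropped, approximating the radius within some constant is NP-hard (Theorems 7 and 8). On multiply connected networks with categorical leaves our algorithm keeps its running time and its certificates remain valid, but its negative answers refer to the network unfolded into a tree.

That stability can make optimization easier is an idea of Bilu and Linial [3], developed for cuts in [11] and for Potts models in [10]. Those algorithms find an optimum when the instance is stable. Our task is to *verify* stability, which is a statement about all instantiations and all models in a credal set. The key observation is that a slight contamination of many leaves makes a whole sub-network negligible. A competitor that wins through many mixture components can therefore be made to win through one. We combine this observation with the trimming of Pareto sets, used for credal networks in [15], and with a decomposition taken from depth reduction for arithmetic circuits [19].

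Section 2 fixes notation, and Sections 3 and 4 define the models. Section 5 contains the algorithm, Section 6 the lower bounds, and Section 7 some final remarks.

## 2. Notation

All random variables have finite domains. The *query variables* are $\mathbf X=(X_1,\dots,X_n)$, with $n\ge1$, and each takes between $2$ and $q$ values. Every other variable is either fixed by the evidence $\mathbf e$ or marginalized. Instantiations of query variables are written $\mathbf x,\mathbf y$, and we use the same symbol for an instantiation and its restrictions. The instantiation under analysis is $\mathbf x^*$. The probability vector concentrated on the value $v$ is $\mathbf 1_v$. Logarithms are in base two.

## 3. Sum-Product Networks

An SPN $\mathtt S$ is a directed acyclic graph with a root $r$. Its leaves are indicators of values of variables, and its internal nodes are sums and products. Each sum node $i$ carries a probability vector $\mathbf w_i$ over its children $ch(i)$, in which zero entries are allowed. The sub-network rooted at $i$ is $\mathtt S^i$, and $|\mathtt S^i|$ counts its nodes and arcs. The *scope* of $i$ is the set of variables in $\mathtt S^i$, and $n_i$ is the number of query variables in it.

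As usual, the children of a sum node have equal scopes and those of a product node have disjoint scopes. Without loss of generality, every product node has two children. The network is *tree-shaped* if no internal node has more than one parent.

We write $\mathtt S^i_{\mathbf w}(\mathbf x)$ for the value of node $i$ at $(\mathbf x,\mathbf e)$, with the indicators of marginalized variables set to one. A MAP instantiation maximizes $\mathtt S_{\mathbf w}(\mathbf x)=\mathtt S^r_{\mathbf w}(\mathbf x)$. Expanding $\mathtt S^i_{\mathbf w}(\mathbf x)$ gives one term for each *induced tree*, obtained by descending from $i$ to one child of each sum node and both children of each product node. An induced tree contains each node at most once, and exactly one indicator of each variable in the scope.

An *input node* is a sum node whose children are the indicators of one query variable, one for each value. The network has *categorical leaves* if indicators of query variables occur only as children of input nodes. This is the usual form of a network built from univariate distributions.

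## 4. Credal Sum-Product Networks

A credal SPN (CSPN) lets each $\mathbf w_i$ range independently over a polytope $\mathcal C_i$ of probability vectors [14]. We assume that $\mathcal C_i$ is given as the convex hull of a list of rational *generators*, and we write $\mathcal C$ for the whole specification. Following [20], $\mathbf x^*$ is *robust* for $\mathcal C$ if

$$\mathtt S_{\mathbf w}(\mathbf x)<\mathtt S_{\mathbf w}(\mathbf x^*)\qquad\text{for all }\mathbf x\ne\mathbf x^*\text{ and all }\mathbf w\in\mathcal C .$$

The *$\varepsilon$-contamination* of an SPN replaces each $\mathbf w_i$ by the convex hull of the vectors $(1-\varepsilon)\mathbf w_i+\varepsilon\mathbf 1_j$, $j\in ch(i)$. These sets grow with $\varepsilon$. The *robustness radius* $\varepsilon^*$ is the supremum of the $\varepsilon\in[0,1]$ for which $\mathbf x^*$ is robust, or zero if there are none.

### 4.1. Unfolding

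The *unfolding* of a network is the tree that has one copy of a node for each path from the root to that node. In the unfolding of a CSPN, each copy of $i$ chooses its weights in $\mathcal C_i$ independently. Robustness for the unfolding implies robustness for the CSPN, and the two notions coincide for tree-shaped networks. The unfolding may be exponentially large, but our algorithms never construct it.

When $\mathbf x^*$ has positive lower probability, we define its *worst-case ratio*

$$V(\mathcal C)=\max_{\mathbf x}\max_{\mathbf w}\frac{\mathtt S_{\mathbf w}(\mathbf x)}{\mathtt S_{\mathbf w}(\mathbf x^*)},$$

where $\mathbf w$ ranges over the weights of the unfolding. For tree-shaped selective networks, this is the quantity computed in [20].

### 4.2. Contaminating the Leaves

Suppose the network has categorical leaves, and let $\alpha\in(0,1)$. We obtain $\mathcal C^\alpha$ from $\mathcal C$ by changing the input nodes only. For each generator $\mathbf u$ of an input node and each value $v$, we add the generator $(1-\alpha)\mathbf u+\alpha\mathbf 1_v$. Note that $(\mathcal C^\alpha)^\alpha\subseteq\mathcal C^{2\alpha}$ for $\alpha<1/2$.

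A *generator assignment* for $\mathtt S^i$ chooses a generator at each sum node of the unfolding of $\mathtt S^i$. The following two operations turn a generator assignment of $\mathcal C$ into one of $\mathcal C^\alpha$.

**Tilting towards $\mathbf x$.** Choose a variable $X_k$ in the scope with $x_k\ne x_k^*$. At every input node of $X_k$, replace the weights $\mathbf u$ by $(1-\alpha)\mathbf u+\alpha\mathbf 1_{x_k}$. The value at $\mathbf x$ does not decrease, and the value at $\mathbf x^*$ is multiplied by $1-\alpha$.

**Damping.** At every input node, replace $\mathbf u$ by $(1-\alpha)\mathbf u+\alpha\mathbf 1_v$, for some value $v$ that disagrees with $\mathbf x^*$. The value at $\mathbf x^*$ is multiplied by $(1-\alpha)^{n_i}$.

Both statements hold because each induced tree contains exactly one input node for each query variable in the scope.

## 5. Robustness of MAP Inferences without Selectivity

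In this section networks have categorical leaves, but need not be tree-shaped.

### 5.1. Comparing Two Instantiations

We start with a subroutine that compares $\mathbf x^*$ with one fixed competitor. Let

$$Z^i_{\mathcal C}(\mathbf x)=\big\{\big(\mathtt S^i_{\mathbf w}(\mathbf x),\,\mathtt S^i_{\mathbf w}(\mathbf x^*)\big):\ \mathbf w\text{ is a generator assignment of }\mathcal C\text{ for }\mathtt S^i\big\}.$$

Let $\theta$ be the reciprocal of a positive integer. The *$\theta$-classes* are the set $\{0\}$ and the intervals $((1+\theta)^{-k-1},(1+\theta)^{-k}]$, $k\ge0$. To *$\theta$-trim* a set of pairs $(a,b)$, keep one pair with the least $b$ for each class of $a$. Each original pair $(a,b)$ is then represented by a retained pair $(a',b')$ with

$$a'\ge a/(1+\theta),\qquad b'\le b. \tag{1}$$

**Lemma 1** *Given a CSPN of encoding length $L$, a node $i$ and an instantiation $\mathbf x$, one can compute in time polynomial in $L$ and $1/\theta$ a subset of $Z^i_{\mathcal C}(\mathbf x)$ that represents every pair of $Z^i_{\mathcal C}(\mathbf x)$ in the sense of (1).*

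**Proof** Proceed from the leaves upwards. At a product node, take all coordinatewise products of a pair from each child. At a sum node, for each generator, form all weighted sums of one pair from each child, adding one child at a time. Then take the union over the generators. This computes $Z^i_{\mathcal C}(\mathbf x)$ exactly. To make it efficient, we $\theta'$-trim after each product, addition and union, where $\theta'=\theta/(2L)$.

An induced tree uses each sum node at most once. Hence all numbers that arise have a common denominator of at most $2^L$. In particular, the nonzero ones lie in $[2^{-L},1]$, so each trimmed set has $O(L/\theta')$ elements.

By induction, the first coordinate at node $j$ loses a factor of at most $(1+\theta')^{|\mathtt S^j|}$. Indeed, the two sub-networks below a product node are disjoint, and a sum node adds at most $|ch(j)|+1$ trimmings to the worst loss of a child. Finally, $(1+\theta')^L\le1+\theta$. ■

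### 5.2. Searching over All Competitors

Let $1/\delta\ge4$ be an integer, and put

$$\alpha=\delta/2,\qquad \mathcal D=\mathcal C^\alpha,\qquad \mathcal D^+=\mathcal D^\alpha\subseteq\mathcal C^\delta,\qquad \theta=\frac{\alpha}{14n}.$$

Let $\Lambda$ be the encoding length of the CSPN with sets $\mathcal D^+$, and let $M=2\Lambda^2/\theta$. There are at most $M$ ways to choose a node and a $\theta$-class that meets $[2^{-\Lambda},1]$. The *block size* $B$ is the least integer with

$$(1-\alpha)^B\le\frac{\theta}{32M}. \tag{2}$$

Call a node $i$ *small* if $1\le n_i\le3B$, and *large* if $n_i>3B$. The *main child* of a product node is its child with more query variables, with ties broken in a fixed way.

Let $i$ be large. A *descent* from $i$ is a path constructed as follows. From a sum node it moves to any child. From a product node it moves to the main child if that child has more than $n_i-B$ query variables, and otherwise it stops. Every node on a descent has more than $2B$ query variables, so every descent ends at a product node. These end nodes form the *frontier* of $i$. A frontier node $p$ with children $j,k$ satisfies

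$$n_p>n_i-B,\qquad 1\le n_j,n_k\le n_i-B. \tag{3}$$

In the unfolding of $\mathtt S^i$, each descent ends at its own *frontier copy* $o$, and the subtrees rooted at these copies are disjoint. For all weights and all $\mathbf y$,

$$\mathtt S^i_{\mathbf w}(\mathbf y)=\sum_o c_o(\mathbf y)\,\mathtt S^o_{\mathbf w}(\mathbf y). \tag{4}$$

Here $c_o(\mathbf y)$ is the product of the weights along the descent and the values of the non-main children of the product nodes passed before $o$. It depends neither on the variables in the scope of $o$ nor on the weights below any frontier copy.

The algorithm visits the nodes with $n_i\ge1$ in order of increasing $n_i$. For each it builds a table $T^i$ of triples $(\mathbf y,a,b)$ with $(a,b)\in Z^i_{\mathcal D^+}(\mathbf y)$.

1. **Generate candidates.** If $i$ is small, take all instantiations of its query variables. If $i$ is large, consider each frontier node $p$, with children $j,k$. Take all combinations of an instantiation in $T^j$, an instantiation in $T^k$, and an instantiation of the fewer than $B$ remaining query variables of $i$.
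2. **Evaluate.** Apply Lemma 1, with the sets $\mathcal D^+$, to each candidate at node $i$.
3. **Trim.** Pool the resulting triples and $\theta$-trim them according to $(a,b)$. The result is $T^i$.

Thus, for every candidate $\mathbf y$ and every $(a,b)\in Z^i_{\mathcal D^+}(\mathbf y)$, some entry $(\mathbf y',a',b')$ of $T^i$ satisfies

$$a'\ge a/(1+\theta)^2,\qquad b'\le b. \tag{5}$$

The tables cannot be expected to approximate the probabilities of all competitors, since that would approximate the MAP value. The next lemma allows an exponential loss in probability, but almost none in the *ratio* to $\mathbf x^*$. Put $\varphi(m)=\max\{0,m-2B\}$. For the children $j,k$ of a frontier node of $i$,

$$\varphi(n_j)+\varphi(n_k)\le n_i-3B. \tag{6}$$

If both terms are positive, this follows from $n_j+n_k\le n_i$. If exactly one is, it follows from (3). If neither is, it holds because $i$ is large.

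**Lemma 2** *Let $n_i\ge1$. For every $\mathbf x$ and every $(a,b)\in Z^i_{\mathcal D}(\mathbf x)$ with $a>0$, the table $T^i$ has an entry $(\mathbf y',a',b')$ with*

$$a'\ge\tfrac12(1-\alpha)^{\varphi(n_i)}\,a\qquad\text{and}\qquad\frac{b'}{a'}\le(1+\theta)^{7n_i-5}\,\frac ba .$$

**Proof** We use induction on $n_i$. If $i$ is small, then $\mathbf x$ is a candidate and the claim follows from (5), because $(1+\theta)^2\le2$. So let $i$ be large, and let $\mathbf w$ be a generator assignment of $\mathcal D$ that yields $(a,b)$.

*Choosing a part of the frontier.* For a frontier copy $o$, write $a_o=\mathtt S^o_{\mathbf w}(\mathbf x)$ and $b_o=\mathtt S^o_{\mathbf w}(\mathbf x^*)$. Group the copies with $a_o>0$ by the node that they copy and the $\theta$-class of $a_o$. There are at most $M$ groups. For a group $G$, let

$$a_G=\sum_{o\in G}c_o(\mathbf x)\,a_o,\qquad b_G=\sum_{o\in G}c_o(\mathbf x^*)\,b_o .$$

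By (4), $\sum_Ga_G=a$ and $\sum_Gb_G\le b$. Hence the groups with $b_G>(1+\theta)(b/a)a_G$ contribute at most $a/(1+\theta)$ to the first sum. (If $b=0$, there are no such groups.) The other groups contribute at least $\theta a/2$, so some group $G$ satisfies

$$a_G\ge\frac{\theta a}{2M},\qquad\frac{b_G}{a_G}\le(1+\theta)\frac ba. \tag{7}$$

Let $p$ be the node copied in $G$, and let $j,k$ be its children. Choose $\bar o\in G$ with the least $b_{\bar o}$. Then $a_{\bar o}\ge a_o/(1+\theta)$ and $b_{\bar o}\le b_o$ for all $o\in G$.

*Applying the inductive hypothesis.* We have $(a_{\bar o},b_{\bar o})=(a_ja_k,b_jb_k)$ for some $(a_j,b_j)\in Z^j_{\mathcal D}(\mathbf x)$ and $(a_k,b_k)\in Z^k_{\mathcal D}(\mathbf x)$, with $a_j,a_k>0$. By (3), the hypothesis applies to these pairs. It gives entries $(\mathbf y_j,a_j',b_j')\in T^j$ and $(\mathbf y_k,a_k',b_k')\in T^k$. Put

$$\lambda=\frac{a_j'a_k'}{a_{\bar o}},\qquad K=(1+\theta)^{7(n_j+n_k)-10}.$$

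Then $b_j'b_k'\le\lambda Kb_{\bar o}$. By (6), $\lambda\ge\frac14(1-\alpha)^{n_i-3B}$. Together with (7) and (2), this gives

$$\lambda a_G\ \ge\ \frac{\theta}{8M}(1-\alpha)^{n_i-3B}a\ \ge\ 4(1-\alpha)^{n_i-2B}a. \tag{8}$$

*Damping the rest.* Let $\mathbf y$ agree with $\mathbf y_j$ and $\mathbf y_k$ on the scope of $p$, and with $\mathbf x$ elsewhere. This is a candidate at $i$. Modify $\mathbf w$ in two ways:

- Below each $o\in G$, use the weights that yield the two table entries.
- Below every other frontier copy, apply damping.

The result is a generator assignment of $\mathcal D^+$. Let $(a'',b'')\in Z^i_{\mathcal D^+}(\mathbf y)$ be the pair that it yields.

The functions $c_o$ have not changed, and $c_o(\mathbf y)=c_o(\mathbf x)$ for $o\in G$. Each damped copy has more than $n_i-B$ query variables. Therefore (4) gives

$$a''\ge\frac{\lambda a_G}{1+\theta},\qquad b''\le\lambda Kb_G+(1-\alpha)^{n_i-B}\,b .$$

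Using (7), (8) and $(1-\alpha)^B\le\theta$, we obtain

$$\frac{b''}{a''}\le(1+\theta)\Big[K(1+\theta)+\tfrac14(1-\alpha)^B\Big]\frac ba\le K(1+\theta)^3\,\frac ba .$$

By (5), $T^i$ has an entry with $a'\ge a''/(1+\theta)^2$ and $b'\le b''$. By (8), it satisfies $a'\ge\lambda a_G/8\ge\frac12(1-\alpha)^{\varphi(n_i)}a$. It also satisfies $b'/a'\le K(1+\theta)^5\,b/a\le(1+\theta)^{7n_i-5}\,b/a$. ■

The table at the root now decides robustness up to the tolerance $\delta$.

**Theorem 3** *Consider a CSPN with categorical leaves, finitely generated sets $\mathcal C$, encoding length $L$, and at most $q$ values per query variable. Given evidence, an instantiation $\mathbf x^*$ and an integer $1/\delta\ge4$, a deterministic algorithm running in time $L^{O((\log q)/\delta)}$ does one of the following.*

*(i) It correctly reports that $\mathbf x^*$ is robust for the unfolding of $\mathcal C$, and hence for $\mathcal C$.*

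*(ii) It returns $\mathbf y\ne\mathbf x^*$ such that $\mathtt S_{\mathbf w}(\mathbf y)\ge\mathtt S_{\mathbf w}(\mathbf x^*)$ for some weights $\mathbf w$ of the unfolding of $\mathcal C^\delta$. If the network is tree-shaped, it also returns such a $\mathbf w\in\mathcal C^\delta$.*

*If $\mathbf x^*$ has positive lower probability, the algorithm also returns a number $\widetilde V$ with $V(\mathcal C)\le\widetilde V\le V(\mathcal C^\delta)$.*

**Proof** Compute $\min_{\mathbf w}\mathtt S_{\mathbf w}(\mathbf x^*)$ by minimizing at each sum node from the leaves upwards [14]. The value is the same for the CSPN and its unfolding. If it is zero, any $\mathbf y\ne\mathbf x^*$ gives outcome (ii). Otherwise $\mathtt S_{\mathbf w}(\mathbf x^*)$ is positive throughout the unfolding of $\mathcal C^\delta$, since each vector in $\mathcal C^\delta_i$ is entrywise at least $1-\delta$ times a vector in $\mathcal C_i$. Build the tables and set

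$$\widetilde V=\max\big(\{1\}\cup\{a/b:(\mathbf y,a,b)\in T^r\}\big).$$

Every table entry is attained by weights in $\mathcal D^+\subseteq\mathcal C^\delta$, so $\widetilde V\le V(\mathcal C^\delta)$.

Suppose that some $\mathbf x\ne\mathbf x^*$ attains a ratio $\mu>0$ in the unfolding of $\mathcal C$. The function $\mathtt S_{\mathbf w}(\mathbf x)-\mu\,\mathtt S_{\mathbf w}(\mathbf x^*)$ is affine in the weights of each copy of a sum node. Hence some generator assignment attains a ratio of at least $\mu$. Tilting it towards $\mathbf x$ gives a pair $(a,b)\in Z^r_{\mathcal D}(\mathbf x)$ with $a/b\ge\mu/(1-\alpha)$. By Lemma 2,

$$\widetilde V\ \ge\ \frac{\mu}{(1-\alpha)(1+\theta)^{7n}}\ \ge\ \frac{\mu}{(1-\alpha)e^{\alpha/2}}\ >\ \mu. \tag{9}$$

This proves $V(\mathcal C)\le\widetilde V$. If $\widetilde V=1$, then (9) shows that every competitor has ratio below one, which is outcome (i). If $\widetilde V>1$, some entry $(\mathbf y,a,b)\in T^r$ has $a>b$. Then $\mathbf y\ne\mathbf x^*$, which is outcome (ii). In a tree-shaped network, the weights are recovered by backtracking through Lemma 1.

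It remains to bound the time. Each table has $O(\Lambda/\theta)$ entries, and $\Lambda$ and $1/\theta$ are polynomial in $L/\delta$. The total time is therefore $q^{\min\{n,3B\}}(L/\delta)^{O(1)}$, where $B=O(\delta^{-1}\log(L/\delta))$. If $1/\delta\le L$, then $q^{3B}=L^{O((\log q)/\delta)}$. Otherwise $n\le1/\delta$, so $q^n\le q^{1/\delta}$ and the same bound holds. ■

The theorem covers both models used in [20], namely $\varepsilon$-contamination and the imprecise Dirichlet model. Outcome (i) proves in particular that $\mathbf x^*$ is the exact MAP instantiation of every network in $\mathcal C$.

**Corollary 4** *In a tree-shaped SPN with categorical leaves and at most $q$ values per query variable, the robustness radius of a given instantiation can be computed within $\pm\delta$ in deterministic time $L^{O((\log q)/\delta)}$.*

**Proof** We may assume that $1/\delta\ge4$ is an integer. No instantiation is robust for $\varepsilon\ge1/2$. To see this, contaminate all input nodes of $X_1$ towards a value $v\ne x_1^*$, and compare $\mathbf x^*$ with the instantiation that has $v$ in place of $x_1^*$.

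Apply Theorem 3 to the $\varepsilon$-contamination for $\varepsilon=0,\delta,2\delta,\dots$, and let $\hat\varepsilon$ be the first value with outcome (ii). If $\hat\varepsilon>0$, then $\mathbf x^*$ is robust at $\hat\varepsilon-\delta$. So in all cases $\varepsilon^*\ge\hat\varepsilon-\delta$. A further $\delta$-contamination of the leaves stays within the $(\hat\varepsilon+\delta)$-contamination, so $\varepsilon^*\le\hat\varepsilon+\delta$. ■

### 5.3. Choosing the Instantiation to Test

In a selective network, $\mathbf x^*$ is supplied by Max-Product. Here it can be supplied by a block version of the argmax-product algorithm of [5]. Fix one generator of $\mathcal C$ at each sum node, and call these weights $\mathbf w$. Generate candidates as in step 1, but retain at node $i$ only one candidate $\mathbf y^i$, chosen to maximize $\mathtt S^i_{\mathbf w}$.

**Theorem 5** *Under the assumptions of Theorem 3, no instantiation other than $\mathbf y^r$ is robust for the unfolding of $\mathcal C^\delta$. Hence, for tree-shaped networks, in time $L^{O((\log q)/\delta)}$ one can either return an instantiation that is robust for $\mathcal C$, or correctly report that none is robust for $\mathcal C^\delta$.*

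**Proof** Fix any $\mathbf x^*$, and write $s_i=\mathtt S^i_{\mathbf w}(\mathbf x^*)$. We claim the following. If $s_i>0$ and $\mathbf x^*$ differs from $\mathbf y^i$ on the scope of $i$, then there are $\mathbf y$ and $(a,b)\in Z^i_{\mathcal D}(\mathbf y)$ with

$$a\ge(1-\alpha)^{\varphi(n_i)}s_i,\qquad b/a\le1-\alpha+n_i\theta .$$

We use induction on $n_i$. If $\mathbf x^*$ is a candidate at $i$, then $\mathtt S^i_{\mathbf w}(\mathbf y^i)\ge s_i$, and tilting towards $\mathbf y^i$ proves the claim.

Otherwise $i$ is large. Choose a frontier node $p$ whose copies contribute some amount $\sigma\ge s_i/M$ to the expansion (4) of $s_i$. Since $\mathbf x^*$ is not a candidate, it differs from $\mathbf y^j$ for some child $j$ of $p$, and $s_j>0$. The inductive hypothesis gives an instantiation and weights at $j$, with a pair $(a_j,b_j)$. Put $\lambda=a_j/s_j$.

Extend that instantiation by $\mathbf x^*$. Use those weights for the child $j$ of each frontier copy of $p$, and damp the other frontier copies. By (6) and (2), the resulting pair satisfies

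$$a\ge\lambda\sigma\ge(1-\alpha)^{n_i-2B}s_i,\qquad b\le\lambda\sigma\,\frac{b_j}{a_j}+(1-\alpha)^{n_i-B}s_i .$$

Thus $b/a\le b_j/a_j+\theta$, and the claim follows because $n_j<n_i$.

At the root, $1-\alpha+n\theta<1$. So every $\mathbf x^*\ne\mathbf y^r$ either has probability zero under $\mathbf w$ or is beaten in the unfolding of $\mathcal D$. For the last statement, apply Theorem 3 to $\mathbf y^r$. ■

## 6. Lower Bounds

We now show that the exponent in Corollary 4 is optimal for binary variables, and that both structural assumptions are needed.

Call a 3-CNF formula *$\gamma$-unsatisfiable* if every assignment falsifies at least a fraction $\gamma$ of its clauses. We use two standard results and one hypothesis.

**PCP theorem [2].** For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from $\gamma$-unsatisfiable ones.

**Gap Exponential Time Hypothesis (Gap-ETH) [7, 12].** For some $\gamma,c>0$, this distinction cannot be made in time $O(2^{cN})$ on formulas with $N$ variables and $O(N)$ clauses.

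**Expander walks [1], [9, Section 3].** For every $\gamma>0$ there is an integer $\kappa$ with the following property. Given $m$ and $k\ge1$, one can construct, in time polynomial in $m$ and $2^k$, a list of $2^\ell$ subsets of $\{1,\dots,m\}$, where $\ell\le\kappa(k+\log m)$. Each subset has at most $\kappa k$ elements, and any set of at least $\gamma m$ elements is disjoint from at most a fraction $2^{-k}$ of the list.

### 6.1. Tree-Shaped Networks

The next two proofs share a construction. Take a formula with variables $X_1,\dots,X_N$ and $m$ clauses, and regard the subsets above as *tests*, that is, sets of clauses. Let $t=3\kappa k$, and assume $t\le N$. For each test, fix $t$ variables that include all the variables of its clauses. Let $f(\mathbf x)$ be the fraction of tests whose clauses are all satisfied by $\mathbf x$. Then $f(\mathbf x)=1$ for a satisfying assignment, while $f\le2^{-k}$ everywhere if the formula is $\gamma$-unsatisfiable.

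Let $E$ be a binary variable, with evidence $E=1$. The network $\mathtt A$ begins with a complete binary tree of sum nodes, of depth $\ell+t$, with all weights $1/2$. The first $\ell$ levels choose a test, and the other $t$ levels choose an assignment $\mathbf z$ of its $t$ variables. Each path ends in a product of:

- point masses on the values in $\mathbf z$;
- a univariate *filler* network for each other $X_u$;
- the indicator of $E=1$ if $\mathbf z$ satisfies the test, and of $E=0$ otherwise.

Add a binary query variable $Y$, and let $\mathbf x^*$ set $Y$ and all $X_u$ to zero. The network $\mathtt D$ is the product of point masses on the values in $\mathbf x^*$ and a sum node that gives $E=1$ probability $\pi$. The root mixes, with equal weights, $\mathtt D$ and the product of $\mathtt A$ with a point mass on $Y=1$. No internal node is shared.

**Theorem 6** *Assume Gap-ETH. There is $c_0>0$ such that, for every sufficiently small fixed $\delta>0$, the robustness radius cannot be computed within $\pm\delta$ in time $O(L^{c_0/\delta})$. This holds for tree-shaped SPNs with categorical leaves and binary variables.*

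**Proof** Let $\varepsilon=3\delta$, $k=\lceil9\varepsilon N\rceil$ and $\pi=2^{-N}$. For small $\delta$ and large $N$, we have $\varepsilon\le1/3$ and $\ell+t\le N$. Realize the point masses as input nodes, and let the fillers be uniform input nodes. Then $\mathtt A(\mathbf x)=2^{-N}f(\mathbf x)$.

If the formula is satisfiable, a satisfying assignment with $Y=1$ ties with $\mathbf x^*$. So $\varepsilon^*=0$.

Suppose the formula is $\gamma$-unsatisfiable, and let $\mathbf w$ lie in the $\varepsilon$-contamination. A binary input node with original weights $\mathbf u$ now gives the value $v$ probability at most $u_v+\varepsilon u_{1-v}$. Writing $d$ for the Hamming distance on $X_1,\dots,X_N$, we get for all $\mathbf y$

$$\mathtt A_{\mathbf w}(\mathbf y)\le(1+\varepsilon)^{\ell+t}\sum_{\mathbf x}\varepsilon^{d(\mathbf x,\mathbf y)}\mathtt A(\mathbf x)\le(1+\varepsilon)^{2N}2^{-N-k}.$$

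Moreover, $\mathtt D_{\mathbf w}(\mathbf x^*)\ge(1-\varepsilon)^{N+2}2^{-N}$. For $\mathbf y\ne\mathbf x^*$ we have $\mathtt D_{\mathbf w}(\mathbf y)\le\frac12\mathtt D_{\mathbf w}(\mathbf x^*)$, since $\varepsilon/(1-\varepsilon)\le1/2$. Taking the root weights into account, $\mathbf x^*$ is robust provided that

$$2^k>2\,(1+\varepsilon)^{2N+1}(1-\varepsilon)^{-N-3}.$$

For large $N$ the right side is at most $2e^{5\varepsilon N}<2^{9\varepsilon N}$. Hence $\varepsilon^*\ge3\delta$.

An approximation within $\pm\delta$ separates the two cases. For large $N$, both $L$ and the construction time are at most $2^{C\delta N}$, where $C$ does not depend on $\delta$. With $c_0=c/C$ and $\delta\le c_0$, the stated running time would contradict Gap-ETH. ■

**Theorem 7** *There is $\varepsilon_0>0$ such that, for every fixed $\delta\in(0,\varepsilon_0)$, it is NP-hard to distinguish $\varepsilon^*\le\delta$ from $\varepsilon^*\ge\varepsilon_0$ in tree-shaped SPNs over binary variables, when categorical leaves are not required.*

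**Proof** Start from the PCP theorem, with $k=\lceil\log m\rceil$ and $\pi=2^{-t-1}$. By repeating the formula and adding unused variables, we may assume $k\ge8$ and $N\ge t$. Note that $\ell+t\le5\kappa k$.

Realize each point mass as a bare indicator. Let the filler of $X_u$ be a chain of $h=\lceil\delta^{-1}\ln(2N)\rceil$ sum nodes. Each gives weight zero to the indicator of $X_u=1$ and weight one to the next node, and the chain ends in the indicator of $X_u=0$. Under $\delta$-contamination, a filler can give whichever value we choose probability at least $1-(1-\delta)^h\ge1-1/(2N)$. The network has polynomial size.

If $\mathbf x$ satisfies the formula, perturb only the fillers, in favor of $\mathbf x$. Then $\mathtt A_{\mathbf w}(\mathbf x)\ge2^{-t}(1-1/(2N))^N\ge\pi$, so $\varepsilon^*\le\delta$.

Now let the formula be $\gamma$-unsatisfiable. Choose $\varepsilon_0\in(0,1/2]$ with $(1+\varepsilon_0)^{5\kappa}\le\sqrt2$. Fillers have value at most one, so throughout the $\varepsilon_0$-contamination

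$$\mathtt A_{\mathbf w}(\mathbf y)\le(1+\varepsilon_0)^{\ell+t}\,2^{-t-k}\le2^{-t-k/2}.$$

The network $\mathtt D$ vanishes outside $\mathbf x^*$, and the root weights lie in $[1/4,3/4]$. So every competitor has value at most $\frac34\,2^{-t-4}$, whereas $\mathtt S_{\mathbf w}(\mathbf x^*)\ge\frac14\cdot\frac12\pi=2^{-t-4}$. Hence $\varepsilon^*\ge\varepsilon_0$. ■

### 6.2. Multiply Connected Networks

With categorical leaves the radius lies in $[0,1/2]$, as shown in the proof of Corollary 4. When nodes are shared, even the two ends of this interval are hard to tell apart.

**Theorem 8** *For every fixed $\delta\in(0,1/4)$, it is NP-hard to distinguish $\varepsilon^*\le\delta$ from $\varepsilon^*\ge1/2-\delta$ in multiply connected, non-selective SPNs with categorical leaves and a single binary query variable.*

**Proof** Take a 3-CNF formula with $N$ variables and $m$ clauses, each on three distinct variables. Let $g$ be the least integer with $(3/4)^g<\delta/(4m)$, and let $h=\lceil(N+g)/\delta\rceil$. The query variable is $Y$, and $\mathbf x^*$ is $Y=1$. All other variables are binary and observed to equal one.

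Give each variable $u$ of the formula its own $h$ evidence variables. For each literal $l\in\{u,\neg u\}$, let $\mathtt T_l$ be a product of $h$ new sum nodes, one for each of these variables, each giving the value one probability one. Define the following networks, which share the nodes $\mathtt T_l$ and $\mathtt R_u$:

$$\mathtt R_u=\tfrac12\mathtt T_u+\tfrac12\mathtt T_{\neg u},\qquad \mathtt P_0=\prod_u\mathtt R_u,\qquad \mathtt P_1=\frac1m\sum_{\text{clauses }Q}\ \prod_{l\in Q}\mathtt T_{\neg l}\prod_{u\text{ not in }Q}\mathtt R_u .$$

On $g$ further evidence variables, let $\mathtt F_0$ be a product of uniform sum nodes, and let $\mathtt F_1$ be the product of the indicators of the observed values. Let $\mathtt I_v$ be an input node concentrated on $Y=v$. The network is

$$\mathtt S=\tfrac12\,\mathtt I_1\mathtt P_1\mathtt F_1+\tfrac12\,\mathtt I_0\mathtt P_0\mathtt F_0 .$$

Suppose the formula has a satisfying assignment. Use a $\delta$-contamination to lower $\mathtt T_l$ to $(1-\delta)^h$ for each false literal $l$, and change nothing else. Every clause has a true literal, so $\mathtt P_1\mathtt F_1\le(1-\delta)^h\le2^{-N-g}\le\mathtt P_0\mathtt F_0$. Hence $\varepsilon^*\le\delta$.

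Suppose the formula is unsatisfiable, and take any weights in the $\varepsilon$-contamination with $\varepsilon=1/2-\delta$. For each $u$, declare true a literal $l\in\{u,\neg u\}$ with the larger value of $\mathtt T_l$. That value is at least $\mathtt R_u$. This assignment falsifies some clause, whose product in $\mathtt P_1$ is then at least $\mathtt P_0$. Therefore $\mathtt P_1\ge\mathtt P_0/(2m)$. The root weights are at least $1/4$, the node $\mathtt I_1$ favors $Y=1$ by at least $1-2\varepsilon=2\delta$, and $\mathtt F_0\le(3/4)^g$. Since $\mathtt P_0>0$,

$$\mathtt S_{\mathbf w}(Y=1)-\mathtt S_{\mathbf w}(Y=0)\ \ge\ \mathtt P_0\Big(\frac{\delta}{4m}-(3/4)^g\Big)\ >\ 0 .$$

Hence $\varepsilon^*\ge1/2-\delta$. ■

In particular, unless P = NP, the unfolding cannot be removed from outcome (ii) of Theorem 3.

## 7. Conclusion

For tree-shaped SPNs with categorical leaves and bounded domains, the robustness of a MAP inference can be certified in polynomial time, up to any fixed contamination of the leaves. Selectivity is not needed, and the local credal sets may be arbitrary finitely generated polytopes. The resulting approximation scheme for the robustness radius has the optimal exponent under Gap-ETH, and neither structural assumption can be dropped unless P = NP.

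These are worst-case results, and we have not implemented the algorithm. The block size in (2) is large for small tolerances, so practical use would require choosing it adaptively. It also remains open whether the factor $\log q$ in the exponent can be avoided for $\varepsilon$-contamination.
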